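# Exact Identifiability of Group Additive Noise Models under Unknown Linear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Göbler, Windisch and Drton (2025) show that the causal direction between two given groups of variables is identifiable in a smooth additive noise model, unless a third-order differential equation holds. We drop both the smoothness and the knowledge of the groups. For any number of groups, measurable mechanisms and positive noise densities, we give a necessary and sufficient condition for the distribution to determine the groups and the graph. We also give a necessary and sufficient condition for it to determine the noise vectors after an unknown invertible linear mixing. We then find explicit conditions on the noise alone that give identifiability for every mechanism. They cover long-tailed noise without any smoothness, and non-Gaussian elliptical noise of dimension at least two under mild regularity. For such noise and sublinear mechanisms, the mixed distribution determines the graph, and it determines the groups up to linear maps within each group.

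## 1 Introduction

Additive noise models make it possible to tell cause from effect using observational data alone (Hoyer et al., 2008; Zhang and Hyvärinen, 2009; Peters et al., 2014). Often the causal units are groups of measurements, such as brain regions or stations of a production line (Entner and Hoyer, 2012; Wahl et al., 2024). For this setting, Göbler et al. (2025) introduced group additive noise models (GANMs). Their Theorem 2.1 identifies the direction between two groups with $C^3$ mechanisms, provided that the mechanism and the log-densities violate a tensor differential equation. Their Corollary 1 extends this to more groups. In both results the groups are given, and every competing model must use the same groups.

In practice the grouping is a modelling choice, and sensors may record superpositions of several groups. Three lines of work address parts of this problem. The first learns the partition. Kawahara et al. (2010) and Wang and Bhattacharyya (2021) do so for linear models, and Rajpal et al. (2026) propose variational inference for Gaussian additive noise models. The second is independent subspace analysis, which unmixes groups that have no causal relations (Theis, 2006; Gutch and Theis, 2012). The third is causal disentanglement, where Welch et al. (2024) recover linearly mixed scalar variables with Gaussian noise up to layers of the graph.

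We treat nonlinear mechanisms, unknown groups and unknown mixing together. Peters et al. (2014) compare two models by conditioning until a bivariate model remains, and we use the same idea. The new difficulty is that a group of one model can overlap several groups of the other.

We make the following contributions.

- We characterize exactly when a GANM is identifiable with unknown groups, and when it is identifiable under unknown linear mixing (Theorem 2.1). No derivatives or moments are assumed.
- We give explicit conditions on a noise density that exclude a backward model for every cause, of any dimension, and every measurable mechanism (Theorem 3.1). None of them requires a differentiable density.

Section 2 sets up the model and states the characterization. Section 3 gives the conditions on the noise, Section 4 contains examples, and Section 5 concludes.

## 2 Methodology

### 2.1 Prerequisites

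Let $X$ be a random vector in $\mathbb R^d$, and write $X_A$ for its coordinates in $A\subseteq[d]$. All functions are Borel. Relations between random variables or $\sigma$-fields hold up to null sets. The median of a law on $\mathbb R^n$ is the vector of coordinatewise lower medians. It commutes with translations. We use two elementary facts.

**(F1)** If $X$ has a positive density, a random variable that is a function of $X_A$ and also of $X_B$ is a function of $X_{A\cap B}$. This follows from Fubini's theorem.

**(F2)** Let $U$ and $N$ be independent. If $U+N$ has the law of $N$, then $U=0$, because the characteristic function of $U$ equals one near the origin. Hence distinct translates of a law differ, and $U$ is constant whenever it is independent of $U+N$.

### 2.2 Causal models for unknown and mixed groups

The following is the model of Göbler et al. (2025), with the partition regarded as part of the model.

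**Definition 1.** A *GANM* $\mathcal M$ for $X$ consists of a partition of $[d]$ into groups $I_1,\dots,I_p$, a directed acyclic graph on $[p]$, and equations
$$X_{I_g}=f_g(X_{pa(g)})+N_g ,\qquad g\in[p].$$
The noise vectors $N_g$ are jointly independent and have positive Lebesgue densities. The vector $X_{pa(g)}$ collects the parent groups of $g$.

We always impose causal minimality by deleting parents on which $f_g$ does not depend. By (F1) this is unambiguous. Groups are numbered in a causal order, and $I_{\le g}=I_1\cup\dots\cup I_g$. The vector $N_g$ is independent of the non-descendants of $g$.

**Definition 2.** A set $A\subseteq K$ is *additive in* $X_K$ if $X_A-f(X_{K\setminus A})$ is independent of $X_{K\setminus A}$ for some $f$. A random vector $N$ is *irreducible* if no nonempty proper set of its coordinates is additive in it. It is *linearly irreducible* if $TN$ is irreducible for every invertible matrix $T$.

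This adapts the notion of irreducibility of Theis (2006). A group with reducible noise can be split in two. Conversely, putting all coordinates in one group always gives a GANM. The most one can ask is therefore that every competing model arises by merging true groups.

**Definition 3.** Let $\mathcal M$ and $\mathcal M'$ be GANMs for $X$. We say that $\mathcal M$ *refines* $\mathcal M'$ if every group of $\mathcal M'$ is a union of groups of $\mathcal M$, and $\mathcal M'$ has an edge $i\to j$, $i\ne j$, exactly when $\mathcal M$ has an edge from a part of $I'_i$ to a part of $I'_j$.

- $\mathcal M$ is *identifiable* if it refines every GANM for $X$.
- $\mathcal M$ is *identifiable under linear mixing* if, for every invertible $T$ and every GANM for $TX$ with noise vectors $N'_1,\dots,N'_q$, there is a partition $S_1,\dots,S_q$ of $[p]$ with
$$\sigma(N'_j)=\sigma(N_g:g\in S_j),\qquad j\in[q].\tag{1}$$

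An identifiable GANM is thus the unique finest GANM for its distribution. Any other GANM that fits has a cluster DAG of the true graph (Anand et al., 2023), so a misspecified grouping cannot produce a wrong edge.

**Definition 4.** A *reversal* at $g$ is a triple $(A,B,R)$ of disjoint coordinate sets, with $A\subseteq I_g$ and with $B\cup R$ among the non-descendants of $g$, such that

1. the coordinates of $f_g$ indexed by $A$ are a function of $X_{B\cup R}$ but not of $X_R$ alone, and
2. $B$ is additive in $X_{A\cup B\cup R}$.

It is *full* if $A=I_g$ and $A\cup B\cup R$ is a union of groups that is closed under taking parents.

In a reversal, the bivariate model $X_B\to X_A$ has a backward model given $X_R$.

**Condition A.** All noise vectors are irreducible, and there is no full reversal.

If $L$ is invertible and block lower triangular with respect to $I_1,\dots,I_p$, then $LX$ follows a GANM with the same groups and with noise vectors $L_{gg}N_g$. We call it a *triangular transform* of $\mathcal M$.

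**Theorem 2.1.** *Let $\mathcal M$ be a GANM.*

*(a) $\mathcal M$ is identifiable if and only if it satisfies Condition A.*

*(b) $\mathcal M$ is identifiable under linear mixing if and only if all its triangular transforms satisfy Condition A.*

*Remark.* For two given groups, the only relevant reversal is $(I_2,I_1,\emptyset)$. The differential equation of Göbler et al. (2025) is a test that excludes this reversal in smooth models. With unknown groups, $B$ may be part of a group or may extend over several groups. Example 1 shows that this makes a difference.

The proofs for this section are in Appendix A. Theorem 2.1 follows from the next result, which also covers reducible noise. It is modelled on Schreier's refinement theorem in group theory.

**Theorem 2.2.** *Let $\mathcal M$ and $\mathcal M'$ be GANMs for $X$.*

*(a) If $\mathcal M$ has no reversal, the nonempty sets $I_g\cap I'_j$ are the groups of a GANM that refines both models.*

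*(b) Suppose that $\mathcal M$ has no full reversal, and that each of its groups has irreducible noise or lies within a group of $\mathcal M'$. Then $\mathcal M$ refines $\mathcal M'$.*

Overlapping groups are handled by the following lemma, which has no exceptional cases.

**Lemma 2.3.** *If $X_K$ has a density, the intersection of two additive sets in $X_K$ is additive in $X_K$.*

## 3 Rigid Noise

### 3.1 Identifiability for all mechanisms

**Definition 5.** A random vector $N$ is *rigid* if the following holds for every random vector $U$ independent of $N$, of any dimension and with any law. If $V=f(U)+N$ and $U-\tilde f(V)$ is independent of $V$, then $f(U)$ is constant.

Rigidity is preserved by invertible affine maps. A mechanism is *sublinear* if for every $\varepsilon>0$ there is a constant $c_\varepsilon$ with $|f(x)|\le\varepsilon|x|+c_\varepsilon$ for all $x$.

**Corollary 1.** *Let $\mathcal M$ be a GANM for $X$ with rigid noise vectors.*

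*(a) Every GANM for $X$ with the same groups has the same graph.*

*(b) If the noise vectors are irreducible, $\mathcal M$ is identifiable.*

*(c) If they are linearly irreducible, $\mathcal M$ is identifiable under linear mixing. In that case, let $\mathcal M'$ be a GANM for $X'=TX$, with $T$ invertible, whose noise vectors are linearly irreducible. Then $q=p$ and, after relabelling, $N'_g=D_gN_g+c_g$ with invertible matrices $D_g$. If both models have sublinear mechanisms, then also $X'_{I'_g}=D_gX_{I_g}$, and the two graphs coincide.*

*In (a) and (b), the noise of a group without parents need not be rigid.*

Some restriction such as sublinearity is needed for the last statement in (c), because linear edges can be absorbed into $T$.

### 3.2 Explicit criteria

**Theorem 3.1.** *Let $N$ have an everywhere positive density $b=e^\nu$ on $\mathbb R^n$.*

*(i) Suppose that $b$ is long-tailed, meaning that $\sup_{|t|\le1}|\nu(y+t)-\nu(y)|\to0$ as $|y|\to\infty$. Then $N$ is rigid and linearly irreducible.*

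*(ii) Suppose that $b$ is bounded and continuous, and that $\nu$ is locally Lipschitz on a nonempty open set $\Omega$. Then $N$ is rigid unless*
$$\operatorname{tr}(Q\,\mathbf H_\nu)=P(\nabla\nu)\quad\text{on }\Omega\tag{2}$$
*for a positive semidefinite matrix $Q$ and a polynomial $P$ of degree at most two, not both zero. Here $\mathbf H_\nu$ is the Hessian in the sense of distributions.*

*(iii) Suppose that $n\ge2$, that $b$ is bounded, continuous and elliptically symmetric, and that $\nu$ is locally Lipschitz away from the center. If $N$ is not Gaussian, it is rigid and linearly irreducible.*

*Remark.* Part (i) covers multivariate $t$ laws and places no restriction on $b$ in any bounded set. Long-tailed densities are dense in total variation, as one sees by truncating and adding a small Cauchy component.

In contrast to the condition of Göbler et al. (2025), equation (2) has order two, has constant coefficients, and involves neither the cause nor the mechanism. It suffices to refute it on one ball. For instance, it fails if $\nu(y)=\text{const}-\sum_iy_i^4$ there, since the right side is then a polynomial in the $y_i^3$.

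The proofs are in Appendix B. They start from the following lemma, which shows that the size of the cause group plays no role in rigidity.

**Lemma 3.2.** *A positive density $b$ on $\mathbb R^n$ fails to be rigid if and only if there are a positive probability density $\alpha$ and a function $h:\mathbb R^n\to\mathbb R^n$, not almost everywhere constant, with*
$$\alpha(u)\,b(v-h(u))=\alpha(v)\,b(u-h(v))\quad\text{for almost all }(u,v).\tag{3}$$
*If $f$ violates Definition 5, then $h$ can be chosen with values in the range of $f$.*

Gaussian noise is not rigid, but the lemma makes Theorem 2.2(a) applicable to it.

**Proposition 1.** *If $N_g$ is Gaussian and each coordinate of $f_g$ omits a set of values of positive measure, then there is no reversal at $g$.*

## 4 Examples

**Example 1 (regrouping can reverse edges).** Let $E_1,E_2,E_3$ be independent standard exponential variables, and set
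$$X_1=\log E_1,\qquad X_2=\log E_2,\qquad X_3=-\log(e^{X_1}+e^{X_2})+\log E_3 .$$
With $s_i=e^{x_i}$, the density is $s_1s_2s_3(s_1+s_2)e^{-(1+s_3)(s_1+s_2)}$.

Up to a constant, the conditional log-density of $X_1$ is $x+\log(e^x+s_2)-(1+s_3)e^x$. For these laws to be translates of one another, the right tail forces the shift $\log(1+s_3)$. After that shift, the law still depends on $s_2(1+s_3)$. So $\{1\}$ is not additive, and neither is $\{2\}$. With singleton groups, $X_3$ must therefore come last, and the graph $1\to3\leftarrow2$ is unique.

However, $(X_1,X_2)+\log(1+e^{X_3})\,(1,1)$ is independent of $X_3$. This is a form of the beta–gamma independence studied by Lukacs (1955). Thus $(\{3\},\{1,2\},\emptyset)$ is a full reversal, and $X_3\to(X_1,X_2)$ is also a GANM.

**Example 2 (the size of the effect group matters).** Consider the density proportional to
$$\exp\{u/2+v-2\max(0,u,v)\}=\exp\{-|u|/2-|v-u_+|\}.$$
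Then $V-U_+$ is Laplace and independent of $U$. Since $\max(0,u,v)=v_++(u-v_+)_+$, the residual $U-V_+$ is independent of $V$. So the density proportional to $e^{-|y|}$ is not rigid for $n=1$, where it solves (2) with $Q=0$. By Theorem 3.1(iii), it is rigid for every $n\ge2$.

**Example 3 (continuity is needed in Theorem 3.1(ii)).** Use the formula of Example 2 as a mass function on $\mathbb Z^2$. Add to the two coordinates independent variables with arbitrary positive densities on $[0,1)$. The result is an additive noise model in both directions, with mechanism $\lfloor\cdot\rfloor_+$. Its noise density has an arbitrary shape on $(0,1)$.

## 5 Conclusions

A GANM determines its own groups and graph unless a group can be split or a conditional bivariate model can be reversed. The same two obstructions govern identifiability under linear mixing. Long-tailed noise excludes both for every mechanism, and so does regular non-Gaussian elliptical noise in groups of size at least two.

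The conditions of Theorem 2.1 are necessary and sufficient. Those of Theorem 3.1 are only sufficient, and we do not classify all non-rigid laws. All results concern the population distribution, and we make no claim about efficient estimation.

## References

- T. V. Anand, A. H. Ribeiro, J. Tian and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.
- A. P. Dawid. Posterior expectations for large observations. *Biometrika* 60, 1973.
- P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.
- D. Entner and P. O. Hoyer. Estimating a causal order among groups of variables in linear models. *ICANN*, 2012.
- P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2, 1973.
- K. Göbler, T. Windisch and M. Drton. Nonlinear causal discovery for grouped data. *UAI*, 2025. arXiv:2506.05120.
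- H. W. Gutch and F. J. Theis. Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Anal.* 112, 2012.
- P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.
- Y. Kawahara, K. Bollen, S. Shimizu and T. Washio. GroupLiNGAM: Linear non-Gaussian acyclic models for sets of variables. arXiv:1006.5041, 2010.
- E. Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 1955.
- J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.
- A. Rajpal, A. Kumar, R. Karnad, M. E. Khan and P. K. Srijith. Joint causal structure and cluster discovery using variational inference. arXiv:2608.22212, 2026.
- F. J. Theis. Towards a general independent subspace analysis. *NIPS*, 2006.
- J. Wahl, U. Ninad and J. Runge. Foundations of causal discovery on groups of variables. *J. Causal Inference* 12, 2024.
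- Y. Wang and A. Bhattacharyya. Identifiability of AMP chain graph models. arXiv:2106.09350, 2021.
- R. Welch, J. Zhang and C. Uhler. Identifiability guarantees for causal disentanglement from purely observational data. *NeurIPS*, 2024.
- K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## A Proofs of Identifiability

### A.1 Proof of Lemma 2.3

We first show that forward and backward noise have no common information in the sense of Gács and Körner (1973).

**Lemma A.1.** *Let $(U,V)$ have a density. Suppose that $N=V-f(U)$ is independent of $U$, and that $M=U-\tilde f(V)$ is independent of $V$. If $\{N\in E\}=\{M\in F\}$ almost surely, then this event has probability $0$ or $1$.*

*Proof.* Suppose not. Let $a,b,c,e$ be the densities of $U,N,V,M$. Put $b_1=b1_E$, $b_0=b-b_1$, $e_1=e1_F$ and $e_0=e-e_1$. Almost everywhere,
$$p_i(u,v):=a(u)b_i(v-f(u))=c(v)e_i(u-\tilde f(v)),\qquad i=0,1.$$
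Define
$$\rho(t)=\int\sqrt{b_0(y)b_1(y+t)}\,dy,\qquad \tau(s)=\int\sqrt{e_0(x)e_1(x+s)}\,dx .$$
These are correlations of $L^2$ functions, so they are continuous and vanish at infinity. They also vanish at the origin. They are not identically zero, since $\int\rho=\int\sqrt{b_0}\int\sqrt{b_1}>0$, and likewise for $\tau$. Hence each attains a positive maximum at a nonzero point.

Integrating $\sqrt{p_0(u,v)p_1(u,v+t)}$ with each of the two factorizations gives
$$\rho(t)=\int\sqrt{c(v)c(v+t)}\;\tau\big(\tilde f(v)-\tilde f(v+t)\big)\,dv .$$
For $t\ne0$ we have $\int\sqrt{c(v)c(v+t)}\,dv<1$, by (F2) and the Cauchy–Schwarz inequality. Thus $\max\rho<\max\tau$. Exchanging $U$ and $V$ gives $\max\tau<\max\rho$, a contradiction. ∎

*Proof of Lemma 2.3.* Partition $K$ into $A,B,C,R$ so that the two additive sets are $A\cup C$ and $B\cup C$. We may assume that $A$, $B$ and $C$ are nonempty. Let $(N_A,N_C)$ and $(M_B,M_C)$ be the two residuals.

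Let $\kappa$ be the conditional law of $X_C$ given $X_{A\cup B\cup R}$, translated to have median zero. The conditioning $\sigma$-field is $\sigma(N_A,X_{B\cup R})$. So the conditional law is a translate of the law of $N_C$ given $N_A$, and $\kappa$ is a function of $N_A$. By symmetry, it is also a function of $M_B$.

Condition on $X_R=r$. For almost every $r$, the pair $(X_B,X_A)$ satisfies the hypotheses of Lemma A.1 with residuals $N_A$ and $M_B$. These keep their laws, and the two expressions for $\kappa$ still agree almost surely. Thus every event determined by $\kappa$ has probability $0$ or $1$. Since $\kappa$ takes values in a Polish space, it is constant. Hence $X_C$ minus its conditional median is independent of $X_{A\cup B\cup R}$. ∎

### A.2 Proof of Theorem 2.2

Let $\mathcal M'$ have $q$ groups, and put $K_{gj}=I_{\le g}\cap I'_{\le j}$. Consider the following statements.

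- $P(g,j)$: the coordinates of $f_g$ indexed by $I_g\cap I'_{\le j}$ are functions of $X_{K_{g-1,j}}$.
- $P'(g,j)$: the coordinates of $f'_j$ indexed by $I_{\le g}\cap I'_j$ are functions of $X_{K_{g,j-1}}$.

The statements $P(g,q)$ and $P'(p,j)$ always hold. We visit the pairs $(g,j)$ for $j=q,\dots,1$ and, for each $j$, for $g=p,\dots,1$. On arrival at $(g,j)$, both $P(g,j)$ and $P'(g,j)$ will be known.

**The step at $(g,j)$.** Partition $K_{gj}$ into
$$A=I_g\cap I'_{\le j-1},\quad B=I_{\le g-1}\cap I'_j,\quad C=I_g\cap I'_j,\quad R=K_{g-1,j-1}.$$
By $P(g,j)$ and $P'(g,j)$, the sets $A\cup C$ and $B\cup C$ are additive in $X_{K_{gj}}$. By Lemma 2.3, so is $C$. The conditional law of $X_C$ given $X_{A\cup B\cup R}$ is a translate of that of $(N_g)_C$ given $(N_g)_A$. Therefore
$$C\text{ is additive in }(N_g)_{A\cup C}.\tag{4}$$
Moreover,
$$X_A=f(X_B,X_R)+(N_g)_A,\qquad X_B=\tilde f(X_A,X_R)+(N'_j)_B,$$
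where each noise term is independent of the arguments of its mechanism.

If $f$ is not a function of $X_R$, then $(A,B,R)$ is a reversal and we stop. Otherwise $P(g,j-1)$ holds, and $X_A$ and $X_B$ are independent given $X_R$. Taking the conditional median of $X_B$ shows that $\tilde f$ is a function of $X_R$. This is $P'(g-1,j)$, so we can continue.

**Part (a).** The procedure never stops. For each nonempty cell $C=I_g\cap I'_j$, let $E_{gj}$ be the residual in (4). It has a positive density and is independent of $\big((N_g)_A,X_{I_{\le g-1}}\big)$. It is therefore independent of all cells that precede $C$ lexicographically. Also, $X_C-E_{gj}$ is a function of $X_{K_{gj}\setminus C}$. So the cells form a GANM $\mathcal M^*$ in which neither index decreases along an edge.

The conditional density of $X_{I_g}$ given $X_{I_{\le g-1}}$ is the product of the successive conditional densities of its cells. For $i<g$, it is free of $X_{I_i}$ exactly when every factor is. By (F2) and minimality, $\mathcal M$ has the edge $i\to g$ exactly when $\mathcal M^*$ has an edge from a cell of $I_i$ to a cell of $I_g$. Thus $\mathcal M^*$ refines $\mathcal M$. Ordering the cells by $j$ first gives another causal order of $\mathcal M^*$, and the same argument shows that it refines $\mathcal M'$.

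**Part (b).** We claim that once $(g,j)$ is reached, either $I_g\subseteq I'_{\le j-1}$ or $I_g\subseteq I'_l$ for some $l\ge j$. Let $l$ be the largest index with $I_g\cap I'_l\neq\emptyset$. If $l<j$, the first alternative holds. If $l\ge j$, then $(g,l)$ has been reached, and (4) says that $I_g\cap I'_l$ is additive in $N_g$. Either hypothesis on $I_g$ now gives $I_g\subseteq I'_l$.

Suppose that the procedure stops at $(g,j)$. Then $A\ne\emptyset$, so the claim gives $A=I_g$ and $C=\emptyset$. For every $i\le g$, either $j=q$ or the step at $(i,j+1)$ has been completed. In both cases $P(i,j)$ holds, and $I_i$ is contained in $I'_{\le j}$ or disjoint from it. So $K_{gj}$ is a union of groups, and it is closed under taking parents by (F1). The reversal is full, contrary to assumption.

Hence the procedure never stops, and $\mathcal M^*$ exists as in (a). By the claim with $j=1$, every $I_g$ is a single cell. So $\mathcal M^*$ has the groups and the graph of $\mathcal M$. ∎

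### A.3 Proof of Theorem 2.1

**Refinement implies (1).** Let $\mathcal M$ refine $\mathcal M'$. Choose a causal order of $\mathcal M$ that lists the parts of $I'_1$, then those of $I'_2$, and so on. For $I_g\subseteq I'_j$, let $J$ be the union of the parts of $I'_j$ that precede $I_g$. Compute the conditional median of $X_{I_g}$ given all preceding groups in each of the two models. This gives
$$N_g=(N'_j)_{I_g}-m_g\big((N'_j)_J\big)\tag{5}$$
for some function $m_g$, and $N_g$ is independent of $(N'_j)_J$. The system (5) is triangular and hence invertible, which proves (1).

**Sufficiency.** For (a), apply Theorem 2.2(b). For (b), let $\mathcal M'$ be a GANM for $X'=TX$, and list the coordinates of each model group by group. By the Bruhat decomposition, $L'T=\Pi L$ for invertible lower triangular matrices $L,L'$ and a permutation matrix $\Pi$. So $LX$ and $L'X'$ are the same vector up to the order of the coordinates. By (a), the triangular transform of $\mathcal M$ refines that of $\mathcal M'$. Triangular transforms preserve the $\sigma$-field of each noise vector, so (1) holds.

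**Necessity.** It suffices to show that a GANM violating Condition A has a competitor, for the same vector, for which (1) fails. Part (b) then follows by taking $T=L$. Note that (1) makes $N_g$ a function of one competing noise vector, and thus independent of all the others.

Suppose that $N_g$ is reducible. Then $I_g$ splits into nonempty sets $A$ and $C$, with $E=(N_g)_C-m((N_g)_A)$ independent of $(N_g)_A$. Splitting the group gives a GANM in which $(N_g)_A$ and $E$ are separate noise vectors. Both are nonconstant functions of $N_g$, so (1) fails.

Suppose that $(A,B,R)$ is a full reversal at $g$. Take $A\cup R$ as the first group and $B$ as the second, and keep all other groups with their equations. This is a GANM with first noise vector $X_{A\cup R}$. If (1) held, one of two cases would occur.

- $N_g$ is a function of $X_{A\cup R}$. Then so is $f_g$. By (F1), $f_g$ is a function of $X_R$, which contradicts Definition 4.
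- $N_g$ is independent of $X_{A\cup R}$. Then, given $X_R$, it is independent of $f_g$ and also of $f_g+N_g$. By (F2) it is constant, which is impossible. ∎

### A.4 Proof of Corollary 1

Let $(I_g,B,R)$ be a full reversal, so that $g$ has parents. Given $X_R=r$, for almost every $r$, the vector $N_g$ keeps its law and $(X_B,X_{I_g})$ is as in Definition 5. Rigidity makes $f_g$ a function of $X_R$, a contradiction. So there is no full reversal, and (a) and (b) follow from Theorem 2.2(b).

In (c), every triangular transform has rigid and irreducible noise, so Theorem 2.1(b) applies. Use (5) for the two triangular transforms in its proof. If $S_j$ had two or more elements, the last part would be a proper additive set in $L'_{jj}N'_j$. This is excluded, so each $S_j$ is a singleton and (5) gives $N'_g=D_gN_g+c_g$.

Collect these relations as $N'=DN+c$. Then
$$(T-D)X=(X'-N')-D(X-N)+c .$$
For sublinear mechanisms, the right side is a sublinear function of $X$. Since $X$ has full support, $T=D$. It follows that $f'_g=D_gf_g-c_g$ as random vectors, so the minimal parent sets agree. ∎

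## B Proof of the Rigidity Criteria

### B.1 Proofs of Lemma 3.2 and Proposition 1

*Proof of Lemma 3.2.* If (3) holds, the density it defines violates Definition 5 with $f=\tilde f=h$.

Conversely, let $(U,V,f,\tilde f)$ violate Definition 5. Take independent $M,V_1,V_2$, where $M$ has the law of $U-\tilde f(V)$ and each $V_i$ has the law of $V$. Put
$$Z=M+\tilde f(V_1)+\tilde f(V_2),\qquad h_z(u)=f(z-\tilde f(u)).$$
The pair $(Z-\tilde f(V_2),V_1)$ is a copy of $(U,V)$ and is independent of $V_2$. Hence $V_1-h_Z(V_2)$ has density $b$ and is independent of $(Z,V_2)$.

Given $Z=z$, the pair $(V_1,V_2)$ is exchangeable. Its common marginal is a mixture of translates of $b$, so it has a positive density $\alpha_z$. Exchangeability gives (3) for $(\alpha_z,h_z)$, for almost every $z$.

Suppose that almost every $h_z$ is almost everywhere constant. Then $h_Z(V_2)=h_Z(V_1)=f(M+\tilde f(V_2))$, which is independent of $V_1$. So $f(U)$ is independent of $f(U)+N$, and it is constant by (F2). This contradicts the choice of $f$. ∎

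*Proof of Proposition 1.* Suppose that $(A,B,R)$ is a reversal at $g$. Conditioning on a suitable value of $X_R$ gives a violation of Definition 5 for the Gaussian vector $(N_g)_A$. Let $\Sigma$ be its covariance matrix, and take $h$ from Lemma 3.2.

By (3), $v^\top\Sigma^{-1}h(u)-u^\top\Sigma^{-1}h(v)$ is a function of $u$ plus a function of $v$. Comparing $|A|+1$ affinely independent values of $v$ shows that $h$ is almost everywhere affine. As $h$ is not constant, one of its coordinates takes almost every real value. This contradicts the assumption on $f_g$. ∎

### B.2 Proof of Theorem 3.1(i)

We use the fact that a remote observation with long-tailed noise is uninformative, an idea familiar from Bayesian outlier rejection (Dawid, 1973).

Suppose that (3) holds. Choose $|u_k|\to\infty$ such that it holds at $(u_k,v)$ for almost every $v$. Then
$$\frac{\alpha(u_k)}{b(u_k)}\,b(v-h(u_k))=\alpha(v)\frac{b(u_k-h(v))}{b(u_k)}\longrightarrow\alpha(v)\quad\text{for almost every }v.$$
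If $|h(u_k)|\to\infty$ along a subsequence, the ratio of the left side at any two points $v$ tends to one. Then $\alpha$ is constant, which is impossible.

So $h(u_k)\to h_0$ along a subsequence. Translation is continuous in $L^1$, so $b(\cdot-h(u_k))\to b(\cdot-h_0)$ almost everywhere along a further subsequence. Thus $\alpha$ is proportional to $b(\cdot-h_0)$, and hence equal to it. But integrating (3) over $u$ shows that $\alpha$ is the density of $h(\xi)+N$, where $\xi\sim\alpha$ is independent of $N$. By (F2), $h=h_0$ almost everywhere. So $N$ is rigid.

Invertible linear maps preserve long tails, so it remains to prove irreducibility. Suppose that $b(y,z)=b_1(y-m(z))\,b_2(z)$ almost everywhere, for densities $b_1,b_2$. Choose $|z_k|\to\infty$ such that this holds at $z_k$ for almost every $y$. For almost all $t,t'$,
$$\frac{b_1(t)}{b_1(t')}=\frac{b(t+m(z_k),z_k)}{b(t'+m(z_k),z_k)}\longrightarrow1 .$$
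So $b_1$ is constant, which is impossible. ∎

### B.3 Nearly constant solutions

Put $\ell_s(y)=\nu(y+s)-\nu(y)$. By (F2), $\ell_s$ is constant only for $s=0$, and $\ell_s(y)=\ell_s(y')$ holds for all $s$ only if $y=y'$. The next proof uses backward iteration of random maps (see Diaconis and Freedman, 1999).

**Lemma B.1.** *Let $b$ be positive, bounded, continuous and not rigid. Then there are continuous maps $\Psi_k,\Phi_k:\mathbb R^n\to\mathbb R^n$, with $\Psi_k(0)=0$ and $\Psi_k\not\equiv0$, such that each pair satisfies*
$$\ell_s(\Phi(y))-\ell_s(\Phi(y'))=\ell_{\Psi(s)}(y)-\ell_{\Psi(s)}(y')\quad\text{for all }s,y,y'.\tag{6}$$
*Moreover, $\Psi_k\to0$ and $\Phi_k\to c$ locally uniformly, for some $c\in\mathbb R^n$.*

*Proof.* **Step 1: continuous versions.** Take $\alpha$ and $h$ from Lemma 3.2. Integrating (3) gives $\alpha(u)=\int\alpha(v)b(u-h(v))\,dv$ almost everywhere. We use the right side as our version of $\alpha$. It is positive and continuous.

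By Scheffé's lemma, the density $v\mapsto\alpha(v)b(u-h(v))/\alpha(u)$ depends continuously on $u$ in $L^1$. For almost every $u$ it equals $b(\cdot-h(u))$. The map $t\mapsto b(\cdot-t)$ is a homeomorphism onto a closed subset of $L^1$. So $h$ has a continuous version, and then (3) holds everywhere.

**Step 2: iteration.** Define
$$\psi_t(s)=h(t)-h(t+s),\qquad \phi_t(y)=t-h(y+h(t)).$$
Evaluate (3) at $u=t+s$, $v=y+h(t)$, and divide by the case $s=0$. This gives
$$\ell_s(\phi_t(y))=\log\frac{\alpha(t+s)}{\alpha(t)}+\ell_{\psi_t(s)}(y).\tag{7}$$
For $\mathbf t=(t_1,\dots,t_k)$, put
$$\Psi^{\mathbf t}=\psi_{t_k}\circ\dots\circ\psi_{t_1},\qquad \Phi^{\mathbf t}=\phi_{t_1}\circ\dots\circ\phi_{t_k}.$$
Then $\Psi^{\mathbf t}(0)=0$, and iterating (7) shows that this pair satisfies (6).

Let $\xi_1,\xi_2,\ldots\sim\alpha$ and $N,N'\sim b$ be independent, and let $V=h(\xi_1)+N$. By (3), the pair $(\xi_1,V)$ is exchangeable. Hence so is
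$$(N,\phi_{\xi_1}(N))=(V-h(\xi_1),\ \xi_1-h(V)).$$
By induction, $M_k=\Phi^{(\xi_1,\dots,\xi_k)}(N)$ and $M'_k=\Phi^{(\xi_1,\dots,\xi_k)}(N')$ both have density $b$.

**Step 3: contraction.** Fix $s_0=s$, and put
$$s_k=\psi_{\xi_k}(s_{k-1}),\qquad \Lambda_k=\prod_{i=1}^k\frac{\alpha(\xi_i+s_{i-1})}{\alpha(\xi_i)} .$$
Then $\Lambda_k$ is a positive martingale, so it has a finite limit $\Lambda_\infty$ almost surely. By (7), $e^{\ell_s(M_k)}=\Lambda_k\,e^{\ell_{s_k}(N)}$, and the last factor has mean one. Markov's inequality gives
$$\mathbb P(\Lambda_k<\delta^2)\le\mathbb P\big(e^{\ell_s(N)}<\delta\big)+\delta\qquad\text{for all }k\text{ and }\delta>0.$$
Thus $\Lambda_\infty>0$ and $\Lambda_{k+1}/\Lambda_k\to1$ almost surely. By bounded convergence,
$$\tfrac12\,\mathbb E\,\|\alpha(\cdot+s_k)-\alpha\|_1=\mathbb E\,(1-\Lambda_{k+1}/\Lambda_k)_+\longrightarrow0 .$$
So $s_k\to0$ in probability.

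By (6), $\ell_s(M_k)-\ell_s(M'_k)\to0$ in probability for every $s$. The pairs $(M_k,M'_k)$ are tight. Every weak limit $(M,M')$ satisfies $\ell_s(M)=\ell_s(M')$ for all rational $s$, and hence $M=M'$. Therefore $M_k-M'_k\to0$ in probability.

Conditioning on the $\xi_i$ and on $N'$, we obtain deterministic $\mathbf t_k\in\mathbb R^{nk}$ and a bounded sequence $c_k$ with
$$\int\min\big(1,|\Phi^{\mathbf t_k}(y)-c_k|\big)\,b(y)\,dy\longrightarrow0 .$$
Along a subsequence, $\Phi^{\mathbf t_k}$ converges to a constant $c$ on a dense set $D$.

**Step 4: local uniformity.** Suppose that $\Psi^{\mathbf t_k}$ does not tend to zero locally uniformly. Since $\Psi^{\mathbf t_k}(0)=0$, the intermediate value theorem gives bounded points $x_k$ with $\Psi^{\mathbf t_k}(x_k)\to w\neq0$ along a subsequence. Use (6) with $s=x_k$ and $y,y'\in D$. In the limit, $\ell_w$ is constant on $D$, which is impossible.

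Similarly, if $\Phi^{\mathbf t_k}$ does not tend to $c$ locally uniformly, there are bounded points $y_k$ with $\Phi^{\mathbf t_k}(y_k)\to c'\ne c$ along a subsequence. Use (6) with $y=y_k$ and $y'\in D$. In the limit, $\ell_s(c')=\ell_s(c)$ for all $s$, which is again impossible.

**Step 5: nontriviality.** If no $\Psi^{\mathbf t_k}$ vanishes identically, we are done. Otherwise, for some $k$, the closed set
$$\mathcal Z=\{\mathbf t\in\mathbb R^{nk}:\Psi^{\mathbf t}\equiv0\}$$
is nonempty. By (6), $\Phi^{\mathbf t}$ is constant for $\mathbf t\in\mathcal Z$. If $\mathcal Z\neq\mathbb R^{nk}$, let $\mathbf t$ approach a boundary point of $\mathcal Z$ from outside. Joint continuity in $\mathbf t$ and the argument then gives the required sequence.

It remains to exclude $\mathcal Z=\mathbb R^{nk}$. Define $(\mathcal Pw)(y)=\mathbb E\,w(\phi_{\xi_1}(y))$ on $L^2(b)$, and let $\mathcal P_0$ be the projection onto constants. By the exchangeability in Step 2, $\mathcal P$ is self-adjoint. If all $\Phi^{\mathbf t}$ are constant, then $(\mathcal P-\mathcal P_0)^k=0$, and so $\mathcal P=\mathcal P_0$. Hence $\phi_{\xi_1}(y)$ has density $b$ for almost every $y$. Exponentiating (7) and integrating against $\alpha(t)$ gives
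$$b(y)=\int\alpha(t+s)\,b(y+\psi_t(s))\,dt\quad\text{for almost every }y.$$
By (F2) and continuity, $\psi_t(s)=0$ for all $t$ and $s$. So $h$ is constant, a contradiction. ∎

### B.4 A second-order identity

Call $\chi\in C_c^\infty(\Omega)$ *balanced* if $\int\chi=0$ and $\int\chi\nabla\nu=0$. Put
$$\mathsf H(\chi)=\int\nu\,\mathbf H_\chi,\qquad \mathsf S(\chi)=\int\chi\,\nabla\nu\nabla\nu^\top .$$

**Lemma B.2.** *Let $b$ be as in Lemma B.1. Suppose that $\nu$ is locally Lipschitz on $\Omega$, and that $1,\partial_1\nu,\dots,\partial_n\nu$ are linearly independent there. Then there is a matrix $\Gamma\ne0$ such that, for all balanced $\chi$ and $\tilde\chi$,*
$$\operatorname{tr}\big(\mathsf H(\chi)\,\Gamma\,\mathsf S(\tilde\chi)\,\Gamma^\top\big)=\operatorname{tr}\big(\mathsf S(\chi)\,\Gamma\,\mathsf H(\tilde\chi)\,\Gamma^\top\big).\tag{8}$$

*Proof.* **Step 1: centering.** Fix $y_0\in\Omega$, and put $a_k=\Psi_k(y_0-c)$ and $c_k=\Phi_k(y_0)$. Define
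$$F_k(u)=\Psi_k(u-c_k)-a_k,\qquad G_k(y)=\Phi_k(y-a_k)-c_k .$$
Both tend to zero locally uniformly, and $F_k$ is not constant. The map $F_k$ vanishes at $u_k=y_0-c+c_k$, and $G_k$ vanishes at $y_0+a_k$. Both points tend to $y_0$. By (6), there are continuous functions $\beta_k,\gamma_k$ with
$$\nu(y+F_k(u))-\nu(u+G_k(y))=\beta_k(u)+\gamma_k(y).\tag{9}$$

**Step 2: a common scale.** By linear independence, there is $\zeta\in C_c^\infty(\Omega,\mathbb R^n)$ with $\int\zeta=0$ and $\int\zeta\,\nabla\nu^\top=\mathrm{Id}$. Let $K$ be its support. The map
$$\Theta(w)=\int\zeta(y)\,[\nu(y+w)-\nu(y)]\,dy$$
is smooth, vanishes at $0$, and has Jacobian $\mathrm{Id}$ there. Integrating (9) against $\zeta(y)$ and subtracting the case $u=u_k$ gives
$$\Theta(F_k(u))=J_k(u)-J_k(u_k),\qquad J_k(u)=\int\zeta(y)\,\nu(u+G_k(y))\,dy.\tag{10}$$
Define
$$\varepsilon_k=\int_K\int_K\big(|F_k(y)-F_k(y')|+|G_k(y)-G_k(y')|\big)\,dy\,dy'.$$
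Then $\varepsilon_k\to0$. If $\varepsilon_k=0$, then $J_k\equiv0$ and $\Theta\circ F_k\equiv0$. The origin is an isolated zero of $\Theta$, and $F_k$ is continuous and has a zero. This forces $F_k\equiv0$, which is false. So $\varepsilon_k>0$.

Since $\int\zeta=0$, we can write
$$J_k(u)=\frac1{|K|}\int_K\int_K\zeta(y)\,\big[\nu(u+G_k(y))-\nu(u+G_k(y'))\big]\,dy\,dy' .$$
The Lipschitz property gives $J_k=O(\varepsilon_k)$ locally uniformly on $\Omega$. By (10) and the local invertibility of $\Theta$, the same bound holds for $F_k$. By symmetry it holds for $G_k$.

**Step 3: first order.** Pass to a subsequence along which
$$\varepsilon_k^{-1}\int\zeta\,G_k^\top\to\Gamma,\qquad -\varepsilon_k^{-1}J_k(u_k)\to e .$$
By Rademacher's theorem, $\nu$ is differentiable at almost every $u\in\Omega$. At such a point,
$$J_k(u)=\Big(\int\zeta\,G_k^\top\Big)\nabla\nu(u)+o(\varepsilon_k).$$
So $F_k/\varepsilon_k\to\Gamma\nabla\nu+e$ almost everywhere on $\Omega$, with locally uniform bounds. In the same way, $G_k/\varepsilon_k\to\tilde\Gamma\nabla\nu+\tilde e$ along a further subsequence.

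Bounded convergence gives $\Gamma=\int\zeta\,(\tilde\Gamma\nabla\nu+\tilde e)^\top=\tilde\Gamma^\top$. If $\Gamma=0$, both limits are constant, which contradicts the definition of $\varepsilon_k$. So $\Gamma\neq0$.

**Step 4: second order.** For balanced $\chi$,
$$\int\chi(y)\,\nu(y+w)\,dy=\int\chi\nu+\tfrac12\,w^\top\mathsf H(\chi)\,w+O(|w|^3).$$
Integrate (9) against $\chi(y)\tilde\chi(u)$. The right side and the constant terms drop out, leaving
$$\int\tilde\chi\,F_k^\top\mathsf H(\chi)F_k=\int\chi\,G_k^\top\mathsf H(\tilde\chi)G_k+O(\varepsilon_k^3).$$
Divide by $\varepsilon_k^2$ and pass to the limit. The terms containing $e$ or $\tilde e$ vanish because the test functions are balanced. What remains is (8). ∎

### B.5 Proof of Theorem 3.1(ii) and (iii)

**Part (ii).** Suppose that no nontrivial equation (2) holds. Taking $Q=0$ shows that the functions $1$, $\partial_i\nu$ and $\partial_i\nu\,\partial_j\nu$, $i\le j$, are linearly independent on $\Omega$. So there is a balanced $\tilde\chi$ with $\mathsf S(\tilde\chi)=\mathrm{Id}$.

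Consider the linear space of matrices $\mathsf H(\chi)$, where $\chi$ is balanced and $\mathsf S(\chi)=0$. Suppose that it contains no positive definite matrix. By the separation theorem, it is then orthogonal to some positive semidefinite $Q\ne0$. The distribution $\operatorname{tr}(Q\mathbf H_\nu)$ thus vanishes on every test function that annihilates the finitely many functions above. It is therefore a linear combination of them, which is an equation (2).

Hence some balanced $\chi$ has $\mathsf S(\chi)=0$ and $\mathsf H(\chi)$ positive definite. If $N$ were not rigid, (8) would give $\operatorname{tr}(\mathsf H(\chi)\Gamma\Gamma^\top)=0$ with $\Gamma\neq0$. This is impossible.

**Part (iii).** After an affine map, $\nu(y)=\varphi(r)$ with $r=|y|^2/2$, where $\varphi$ is locally Lipschitz on $(0,\infty)$. Let $\Omega=\mathbb R^n\setminus\{0\}$. Since $b$ is integrable, no derivative of $\nu$ in a nonzero direction is constant. So, if $N$ is not rigid, Lemma B.2 applies.

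For $\omega\in C_c^\infty(0,\infty)$ and a symmetric traceless matrix $E$, the function
$$\chi(y)=r^{-n/2-1}\,\omega(r)\,y^\top Ey$$
is balanced. We have $\nabla\nu=\varphi'y$ and $\mathbf H_\nu=\varphi'\,\mathrm{Id}+\varphi''yy^\top$. Polar coordinates give
$$\mathsf H(\chi)=c_n\langle\varphi'',\omega\rangle E,\qquad \mathsf S(\chi)=c_n\langle(\varphi')^2,\omega\rangle E,$$
with a constant $c_n>0$.

Let $\Gamma=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)\tilde O^\top$ be a singular value decomposition with $\lambda_1>0$. Since $n\ge2$, we can put $\Delta=\operatorname{diag}(1,-1,0,\dots,0)$, $E=O\Delta O^\top$ and $\tilde E=\tilde O\Delta\tilde O^\top$. Then $\operatorname{tr}(E\Gamma\tilde E\Gamma^\top)=\lambda_1^2+\lambda_2^2>0$, so (8) becomes
$$\langle\varphi'',\omega\rangle\,\langle(\varphi')^2,\tilde\omega\rangle=\langle(\varphi')^2,\omega\rangle\,\langle\varphi'',\tilde\omega\rangle\quad\text{for all }\omega,\tilde\omega .$$
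As $\varphi'\not\equiv0$, it follows that $\varphi''=\kappa(\varphi')^2$ for a constant $\kappa$. Thus $\varphi'$ is a classical solution of this equation. It never vanishes, by uniqueness, so $-1/\varphi'(r)=\kappa r+\kappa_0$.

If $\kappa=0$, then $N$ is Gaussian. If $\kappa\ne0$, then $\nabla\nu(y)\to0$ at infinity, so $b$ is long-tailed and $N$ is rigid by (i). Both cases contradict our assumptions. Hence $N$ is rigid.

Finally, suppose that $N$ is not linearly irreducible. Then there is a nontrivial orthogonal splitting $N=(Y,Z)$ such that the conditional laws of $Y$ given $Z$ are translates of one law. They are all symmetric about the origin, so they coincide, and $Y$ is independent of $Z$. By continuity,
$$\varphi(r+r')+\varphi(0)=\varphi(r)+\varphi(r')\quad\text{for all }r,r'\ge0 .$$
As in Maxwell's characterization of the normal law, $\varphi$ is affine and $N$ is Gaussian, a contradiction. ∎
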